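\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\RK}{\mathbb{R}^{K}}

\title{\bf Regret Based Security Strategies in Finite Zero-Sum Stochastic
Games with an Informed Controller: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player zero-sum stochastic games with finitely many states,
actions and stages, in which actions are public and one player alone observes
the state and influences its transitions. Li, Langbort and Shamma proved that
the other player has a security strategy driven by the stage and by a vector
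indexed by the states, called the regret. They also showed that this strategy
can be computed by linear programs (LPs) of size linear in the number of her
actions. We give a short proof of both results. An averaging step first removes
the uninformed player's own past actions from her strategy. Two inequalities
then yield the regret recursion and the optimality of the resulting strategy
together. The proof uses no minimax theorem, no Fenchel or LP duality, no
convexity of value functions and no beliefs. The LPs it produces are still
exponential in the horizon, but their numbers of variables and constraints are
linear in the number of states as well. One application of LP duality then
recovers the known strategies of the informed player, and an intrusion
detection example is solved by hand.
\end{abstract}

\section{Introduction}

The operator of a computer network and an intruder seldom know the same things
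about it. The operator may know which machines are currently exposed, while the
intruder sees only what maintenance is carried out. Such conflicts can be
modelled as zero-sum stochastic games with asymmetric information
\cite{AB,LLS}. Each side then wants a security strategy, meaning one with the
best worst-case payoff, that can be run from a short summary of the past.

For the informed player, that summary is the belief, the conditional law of the
state given the public history. Renault gave recursive formulas in the belief
for Markov chain games and for games with an informed controller
\cite{R06,R12}. Li and Shamma obtained an LP for the informed player
\cite{LS}, and Kartik and Nayyar treated more general information structures
\cite{KN}. The uninformed player cannot use this summary, since updating it
requires her opponent's strategy.

A second line of work gives her a vector of payoffs to track instead. De~Meyer
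introduced the dual game for this purpose in repeated games \cite{DM}, and
Rosenberg extended it to a class of stochastic games \cite{Ro}. Li, Langbort
and Shamma \cite{LLS} treated finite games with public actions in which the
informed player controls a hidden state. They call the vector the
\emph{regret}. Their main theorem says that a recursion for the value of the
dual game generates a security strategy depending only on the regret and the
stage. Their proof combines the belief recursion, the conjugacy of the primal
and dual values, the concavity of the former, the convexity of the latter, and
three applications of Sion's minimax theorem. A separate induction verifies the
strategy, and further duality arguments give the LPs. Later derivations of dual
recursions use similar tools: the belief recursion and conjugacy in \cite{OL},
convexity and Sion's theorem in \cite{CGL}, and Fenchel conjugates of primal
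values in \cite{GO}.

This paper proves the theorem of \cite{LLS}, for the same games and the same
algorithm, with none of these tools. We attach to each strategy of the
uninformed player the vector of her worst-case costs, one for each initial
state. Averaging out her own past actions does not increase this vector, and
once they are gone the vector obeys the Bellman equation of a Markov decision
process. The regret recursion is that equation after a change of variables. The
only general facts used are backward induction and the attainment of extrema on
compact sets. The LPs come from writing the Bellman equation as inequalities.

Several ingredients are borrowed. The closest work is that of Kamble, Loiseau
and Walrand \cite{KLW} on discounted repeated games with vector losses, which
have no state transitions. They use the same guarantee vectors and their
one-step recursion, and they also show that a player's own actions can be
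forgotten. They do so within a recursion on Pareto frontiers of closed convex
sets, a class which they must prove to be preserved. Here the averaging is done
once, on the strategy itself, so no such sets are needed. The averaging is of
the kind familiar from Kuhn's theorem \cite{Ku}. Continuation payoffs serve as
a state variable in \cite{APS}, in subgame re-solving \cite{BJB}, and in
one-sided partially observable games \cite{HBKK}. Of our two inequalities, the
one obtained by concatenating strategies is standard \cite{GO,LLS}, as are
Bellman inequalities for single controller games \cite{FV}. Our contribution is
the short route from these ideas to the theorem of \cite{LLS}.

Section~\ref{sec:model} fixes the model. The main theorem is proved in
Section~\ref{sec:regret}, and its LP formulations in Sections~\ref{sec:lp1}
and~\ref{sec:lp2}. Sections~\ref{sec:informed} and~\ref{sec:case}, on the
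informed player and on an example, are complements on which that proof does not
depend.

\section{Problem statement}
\label{sec:model}

We write $\Delta(K)$ for the probability vectors on a finite set $K$, and
$\one$ and $\zero$ for the constant vectors. Inequalities between vectors, and
maxima of families of vectors, are taken coordinate by coordinate. The largest
coordinate of $u$ is $\mu(u)=\max_k u(k)$.

The data of the game are
\begin{itemize}
\item nonempty finite sets $K$ of states, $A$ of actions of player~1, and $B$
of actions of player~2;
\item a payoff matrix $M_k\in\mathbb{R}^{A\times B}$ for each state $k$;
\item a stochastic matrix $Q_a\in\mathbb{R}^{K\times K}$ for each $a\in A$;
\item an initial law $p\in\Delta(K)$ and a number of stages $n$.
\end{itemize}
It is convenient to regroup the payoffs into matrices
$R_a\in\mathbb{R}^{K\times B}$, with $R_a(k,b)=M_k(a,b)$.

In the \emph{primal game} $\Gamma_n(p)$, the first state $k_1$ has law $p$. At
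stage $t$, player~1 (he, informed) sees $k_t$, and player~2 (she, uninformed)
does not. They simultaneously choose $a_t$ and $b_t$, which are then announced.
Player~2 owes player~1 the amount $M_{k_t}(a_t,b_t)$, which she does not
observe, and $k_{t+1}$ is drawn from the row $Q_{a_t}(k_t,:)$.

Let $I_t=(a_1,\dots,a_{t-1})$ and $J_t=(b_1,\dots,b_{t-1})$. A strategy
$\sigma\in\Sigma_n$ of player~1 assigns an element of $\Delta(A)$ to every
$(k_1,\dots,k_t,I_t,J_t)$ with $t\le n$. A strategy $\tau\in\mathcal T_n$ of
player~2 assigns $\tau_t(I_t,J_t)\in\Delta(B)$ to every $(I_t,J_t)$ with
$t\le n$. The total payoff, which player~1 maximizes, is
\[
\gamma_n(p,\sigma,\tau)=\mathbf E_{p,\sigma,\tau}\sum_{t=1}^n M_{k_t}(a_t,b_t).
\]
The \emph{security level} of player~2 is
$v_n(p)=\min_\tau\max_\sigma\gamma_n(p,\sigma,\tau)$, and her \emph{security
strategies} are the minimizers. Those of player~1 are the maximizers of
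$\min_\tau\gamma_n(p,\sigma,\tau)$.

In the \emph{dual game} $G_n(\alpha)$, where $\alpha\in\RK$, player~1 also
chooses $k_1$, privately, and receives the extra payoff $\alpha(k_1)$. The
security level of player~2 is
\[
w_n(\alpha)=\min_{\tau}\max_{p,\sigma}\,
\{p^T\alpha+\gamma_n(p,\sigma,\tau)\},
\]
and her security strategies are again the minimizers. All these extrema are
attained, since $\gamma_n$ is a polynomial on a product of simplices. We allow
$n=0$, with empty strategies and $\gamma_0=0$, so that $w_0=\mu$. The numbers
$v_n(p)$ and $w_n(\alpha)$ are in fact the values of the two games (see
Section~\ref{sec:informed}), but the main proof does not use this.

\section{Security strategies of the uninformed player}

\subsection{Regret based security strategies}
\label{sec:regret}

The \emph{guarantee vector} $U(\tau)\in\RK$ of $\tau\in\mathcal T_n$ is defined
by $U(\tau)(k)=\max_\sigma\gamma_n(\delta_k,\sigma,\tau)$, where $\delta_k$ is
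the point mass at $k$. Player~1 knows $k_1$ and can choose a separate reply for
each of its values. Hence
\begin{equation}\label{eq:vw}
v_n(p)=\min_{\tau\in\mathcal T_n}p^TU(\tau),\qquad
w_n(\alpha)=\min_{\tau\in\mathcal T_n}\mu\bigl(\alpha+U(\tau)\bigr),
\end{equation}
and the minimizers are the security strategies.

Let $Y_n\subseteq\mathcal T_n$ consist of the strategies that ignore $J_t$.
Such a strategy is a family $y=(y_I)_{I\in H_n}$ of elements of $\Delta(B)$,
where $H_n$ is the set of words over $A$ of length less than $n$. Its
continuation after the word $I$ is denoted by $y^I$, so that
$y^I_{I'}=y_{II'}$. Thus $y\in Y_{n+1}$ amounts to a first move $y_\emptyset$
and a freely chosen $y^a\in Y_n$ for each $a\in A$.

\begin{lemma}\label{lem:avg}
\emph{(a)} Every $y\in Y_n$ with $n\ge1$ satisfies
\begin{equation}\label{eq:bellman}
U(y)=\max_{a\in A}\bigl(R_ay_\emptyset+Q_aU(y^a)\bigr).
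\end{equation}
\emph{(b)} For every $\tau\in\mathcal T_n$ there is $y\in Y_n$ with
$U(y)\le U(\tau)$.
\end{lemma}

\begin{proof}
(a) Fix $y$. Given all that player~1 has seen and his action $a_t$, the
expected stage payoff is $(R_{a_t}y_{I_t})(k_t)$, and $k_{t+1}$ has law
$Q_{a_t}(k_t,:)$. He therefore faces a Markov decision process with state
$(I_t,k_t)$. Backward induction gives \eqref{eq:bellman}. It also gives a reply
$\sigma^y$ that depends only on $(I_t,k_t)$ and is optimal from every initial
state.

(b) Let $y_{I_t}$ be the law of $b_t$ when $\tau$ is run against the fixed word
$I_t$:
\begin{equation}\label{eq:avg}
y_{I_t}(b_t)=\sum_{b_1,\dots,b_{t-1}}\ \prod_{s=1}^t\tau_s(I_s,J_s)(b_s).
\end{equation}
Suppose that $\sigma$ ignores the actions of player~2. The transitions ignore
them too. So the probability of $(k_s,a_s,b_s)_{s\le t}$ under $(\sigma,\tau)$
is the product in \eqref{eq:avg} times a factor that involves neither $\tau$
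nor any $b_s$. Summing over $b_1,\dots,b_{t-1}$ shows that $(k_t,a_t,b_t)$ has
the same law under $(\sigma,\tau)$ as under $(\sigma,y)$. Thus
\begin{equation}\label{eq:same}
\gamma_n(p,\sigma,\tau)=\gamma_n(p,\sigma,y)
\quad\text{whenever $\sigma$ ignores the actions of player~2.}
\end{equation}
In particular,
$U(y)(k)=\gamma_n(\delta_k,\sigma^y,y)=\gamma_n(\delta_k,\sigma^y,\tau)\le
U(\tau)(k)$.
\end{proof}

The change of variables between regrets and guarantee vectors is
\[
c_n(\alpha)=w_n(\alpha)\one-\alpha .
\]

\begin{lemma}\label{lem:dict}
Let $\tau\in\mathcal T_n$ and $\alpha,u\in\RK$.

\emph{(a)} If $\tau$ is a security strategy in $G_n(\alpha)$, then
$U(\tau)\le c_n(\alpha)$.

\emph{(b)} If $U(\tau)\le u$, then $c_n(-u)\le u$.
\end{lemma}

\begin{proof}
By \eqref{eq:vw}, we have $\mu(\alpha+U(\tau))=w_n(\alpha)$ in case (a), and
$w_n(-u)\le\mu(U(\tau)-u)\le0$ in case (b).
\end{proof}

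The algorithm of \cite{LLS} minimizes two functions. The first is
\begin{equation}\label{eq:init}
\alpha\longmapsto w_N(\alpha)-p^T\alpha=p^Tc_N(\alpha).
\end{equation}
The second is a function of $x\in\Delta(B)$ and
$\beta=(\beta_a)_{a\in A}\in(\RK)^A$:
\begin{align}
F_n(\alpha;x,\beta)
&=\max_{k\in K,\,a\in A}
\bigl\{\alpha(k)+M_k(a,:)x-Q_a(k,:)\beta_a+w_n(\beta_a)\bigr\}\notag\\
&=\mu\Bigl(\alpha+\max_{a\in A}\bigl(R_ax+Q_ac_n(\beta_a)\bigr)\Bigr).
\label{eq:F}
\end{align}
The two forms agree because $Q_a\one=\one$. (In \cite{LLS} the maximum runs
over $\Delta(K\times A)$, which gives the same number.) Note that the inner
maximum in \eqref{eq:F} is the right side of \eqref{eq:bellman} with
$c_n(\beta_a)$ in place of $U(y^a)$. It is nondecreasing in these vectors,
since $Q_a$ has nonnegative entries.

\begin{algorithm}[\cite{LLS}]\label{alg}\leavevmode
\begin{enumerate}
\item In $G_N(\alpha)$, let $\alpha_1=\alpha$. In $\Gamma_N(p)$, let $\alpha_1$
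be any minimizer of \eqref{eq:init}.
\item At stage $t=1,\dots,N$, select a minimizer $(x,\beta)$ of
$F_{N-t}(\alpha_t;\cdot,\cdot)$, by any rule that depends only on $N-t$ and
$\alpha_t$.
\item Draw $b_t$ from $x$, observe $a_t$, and put $\alpha_{t+1}=\beta_{a_t}$.
\end{enumerate}
The vector $\alpha_t$ is the \emph{regret} at stage $t$.
\end{algorithm}

By construction, the mixed action at stage $t$ depends only on $t$ and
$\alpha_t$. The regret is a function of $I_t$, computed without reference to
$J_t$ or to the strategy of player~1.

\begin{theorem}[Li, Langbort and Shamma]\label{thm:main}
In the model of Section~\ref{sec:model}, the minimizers required by
Algorithm~\ref{alg} exist, and the following hold for every selection rule.

\emph{(a)} For every $N$ and $\alpha$, the algorithm defines a security
strategy of player~2 in $G_N(\alpha)$. Moreover,
$w_{n+1}(\alpha)=\min_{x,\beta}F_n(\alpha;x,\beta)$ for all $n\ge0$.

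\emph{(b)} For every $N$ and $p$, the minimum of \eqref{eq:init} is $v_N(p)$.
It is attained at $-U(\tau^*)$ for each security strategy $\tau^*$ in
$\Gamma_N(p)$. If $\alpha$ is any minimizer, then every security strategy of
player~2 in $G_N(\alpha)$ is one in $\Gamma_N(p)$.

Thus in both games the algorithm gives player~2 a security strategy that
depends only on the stage and the regret, and hence only on the past actions of
player~1.
\end{theorem}

\begin{proof}
(a) We use induction on $N$. The case $N=0$ is trivial, so let $N=n+1$. By
Lemma~\ref{lem:avg}(b), player~2 has a security strategy $\bar y\in Y_{n+1}$ in
$G_{n+1}(\alpha)$. Put $\bar\beta_a=-U(\bar y^a)$. By Lemma~\ref{lem:dict}(b)
and \eqref{eq:bellman},
\begin{equation}\label{eq:one}
F_n(\alpha;\bar y_\emptyset,\bar\beta)\le\mu\bigl(\alpha+U(\bar y)\bigr)
=w_{n+1}(\alpha).
\end{equation}
Now take any $(x,\beta)$. Let $y\in Y_{n+1}$ play $x$ first and, after the
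action $a$, follow the algorithm for $G_n(\beta_a)$. By induction, $y^a$ is a
security strategy in $G_n(\beta_a)$. By Lemma~\ref{lem:dict}(a) and
\eqref{eq:bellman},
\begin{equation}\label{eq:two}
w_{n+1}(\alpha)\le\mu\bigl(\alpha+U(y)\bigr)\le F_n(\alpha;x,\beta).
\end{equation}
So $F_n(\alpha;\cdot,\cdot)$ attains its minimum, which is $w_{n+1}(\alpha)$.
When $(x,\beta)$ is the selected minimizer, $y$ is the strategy of the
algorithm, and \eqref{eq:two} shows that it is a security strategy.

(b) Let $\alpha$ be arbitrary, and let $\tau$ be a security strategy in
$G_N(\alpha)$. The two parts of Lemma~\ref{lem:dict} give the outer
inequalities in
\[
p^Tc_N\bigl(-U(\tau^*)\bigr)\le p^TU(\tau^*)=v_N(p)\le p^TU(\tau)
\le p^Tc_N(\alpha).
\]
Hence $-U(\tau^*)$ minimizes \eqref{eq:init}, and the minimum is $v_N(p)$. If
$\alpha$ is also a minimizer, then $p^TU(\tau)=v_N(p)$.
\end{proof}

\subsection{LP formulation of history based security strategies}
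\label{sec:lp1}

Relaxing \eqref{eq:bellman} gives the following linear system in $y\in Y_n$ and
vectors $u_I\in\RK$:
\begin{equation}\label{eq:S}
u_I\ge R_ay_I+Q_au_{Ia}\quad(I\in H_n,\ a\in A),\qquad
u_I=\zero\quad(I\in A^n).
\end{equation}

\begin{lemma}\label{lem:least}
For fixed $y\in Y_n$, the least solution of \eqref{eq:S} is $u_I=U(y^I)$.
\end{lemma}

\begin{proof}
It is a solution by \eqref{eq:bellman}. Let $u$ be any solution. Then
$u_I=U(y^I)$ for words of length $n$. If $u_{Ia}\ge U(y^{Ia})$ for all $a$,
then $u_I\ge\max_a(R_ay_I+Q_aU(y^{Ia}))=U(y^I)$.
\end{proof}

\begin{theorem}\label{thm:lp}
For all $n$, $p$ and $\alpha$,
\begin{align}
v_n(p)&=\min\{\,p^Tu_\emptyset:\ y\in Y_n,\ \eqref{eq:S}\,\},\label{eq:LPv}\\
w_n(\alpha)&=\min\{\,\ell:\ y\in Y_n,\ \eqref{eq:S},\
\alpha+u_\emptyset\le\ell\one\,\}.\label{eq:LPw}
\end{align}
In every optimal solution of either LP, $y$ is a security strategy in the
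corresponding game. In every optimal solution of \eqref{eq:LPv} with $n=N$, the
vector $-u_\emptyset$ minimizes \eqref{eq:init}, so it can serve as the first
regret.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:least}, the best objective values for fixed $y$ are $p^TU(y)$
and $\mu(\alpha+U(y))$. By Lemma~\ref{lem:avg}(b), the minima in \eqref{eq:vw}
may be taken over $Y_n$. This proves all but the last claim. For that claim,
$U(y)\le u_\emptyset$ and Lemma~\ref{lem:dict}(b) give
$p^Tc_N(-u_\emptyset)\le p^Tu_\emptyset=v_N(p)$, which is the minimum by
Theorem~\ref{thm:main}(b).
\end{proof}

Let $h=1+|A|+\dots+|A|^{n-1}$. The LP \eqref{eq:LPv} has $(|K|+|B|)h$ variables
and $(|A||K|+|B|+1)h$ constraints, counting those that define $Y_n$. The LP
\eqref{eq:LPw} adds one variable and $|K|$ constraints. These numbers are
linear in $|B|$ and in $|K|$. The corresponding bound in \cite{LLS} is
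$O(|K|^n|A|^n|B|)$.

\subsection{LP formulation of regret based security strategies}
\label{sec:lp2}

The regret update can be read off the LP that we already have.

\begin{theorem}\label{thm:update}
Let $(y,u,\ell)$ be optimal in the LP \eqref{eq:LPw} for $w_{n+1}(\alpha)$.
Then $x=y_\emptyset$ and $\beta=(-u_a)_{a\in A}$ minimize
$F_n(\alpha;\cdot,\cdot)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:least} gives $U(y^a)\le u_a$, so $c_n(\beta_a)\le u_a$ by
Lemma~\ref{lem:dict}(b). By \eqref{eq:F} and \eqref{eq:S},
$F_n(\alpha;x,\beta)\le\mu(\alpha+u_\emptyset)\le\ell=w_{n+1}(\alpha)$. This is
the minimum by Theorem~\ref{thm:main}(a).
\end{proof}

To run Algorithm~\ref{alg} in $\Gamma_N(p)$, player~2 therefore solves
\eqref{eq:LPv} once and puts $\alpha_1=-u_\emptyset$. At stage $t$ she solves
\eqref{eq:LPw} for $w_{N+1-t}(\alpha_t)$, plays $y_\emptyset$, and keeps only
$\alpha_{t+1}=-u_{a_t}$.

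\begin{remark}
The same argument justifies the larger LPs written in \cite{LLS}. In place of
$u$, they have a scalar $\ell_f$ for each history
$f=(k_1,a_1,\dots,a_{t-1},k_t)$ with $t\le n$. Put
$q_f=\prod_{s<t}Q_{a_s}(k_s,k_{s+1})$ and
$r_f=\sum_{s<t}M_{k_s}(a_s,:)y_{I_s}$. The constraints replacing \eqref{eq:S}
are, for every $a$,
\[
\ell_f\ge\sum_{k}\ell_{(f,a,k)}\quad(t<n),\qquad
\ell_f\ge q_f\bigl(r_f+M_{k_n}(a,:)y_{I_n}\bigr)\quad(t=n).
\]
By \eqref{eq:bellman} and backward induction, their least solution is
$\ell_f=q_f\bigl(r_f+U(y^{I_t})(k_t)\bigr)$. At $t=1$ this is $U(y)$, so
Theorem~\ref{thm:lp} holds for these constraints, with $(\ell_k)_{k\in K}$ in
place of $u_\emptyset$.

The update LP of \cite{LLS} minimizes $\tilde\ell$ subject to
$\alpha+R_ax-Q_a\beta_a+\hat\ell_a\one\le\tilde\ell\one$ for all $a$, where
$\hat\ell_a$ is the objective variable of a copy of the LP for $w_n(\beta_a)$.
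That copy is feasible exactly when $\hat\ell_a\ge w_n(\beta_a)$. So the least
$\tilde\ell$ for given $(x,\beta)$ is $F_n(\alpha;x,\beta)$. The LP thus has
value $w_{n+1}(\alpha)$, and its optimal pairs $(x,\beta)$ are the minimizers
of $F_n(\alpha;\cdot,\cdot)$.
\end{remark}

\section{Security strategies of the informed player}
\label{sec:informed}

The results on player~1 are quoted in \cite{LLS} from \cite{R06,LS}. His
history based and belief based strategies can also be obtained from
\eqref{eq:LPv}. Here, and only here, we use LP duality: if an LP has an optimal
solution, then so does its dual, with the same value.

Let $n\ge1$. Attach a multiplier $z_{I,a}\in\RK$, $z_{I,a}\ge\zero$, to each
inequality in \eqref{eq:S}, and a multiplier $\lambda_I\in\mathbb R$ to each
equation $\one^Ty_I=1$. The dual of \eqref{eq:LPv} is the LP of Li and Shamma
\cite{LS}:
\begin{equation}\label{eq:D}
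\begin{aligned}
\max\ \sum_{I\in H_n}\lambda_I\quad\text{subject to}\quad
&\sum_aR_a^Tz_{I,a}\ge\lambda_I\one\quad(I\in H_n),\\
&\sum_az_{\emptyset,a}=p,\qquad
\sum_{a'}z_{Ia,a'}=Q_a^Tz_{I,a}\quad(Ia\in H_n).
\end{aligned}
\end{equation}

\begin{theorem}[\cite{R06,LS}]
Let $(z,\lambda)$ be optimal in \eqref{eq:D}. Let $\sigma$ play $a$ with
probability proportional to $z_{I_t,a}(k_t)$, and as any function of
$(I_t,k_t)$ if all these weights vanish. Then $\sigma$ guarantees $v_n(p)$. So
it is a security strategy, and $v_n(p)$ is the value of $\Gamma_n(p)$.
Moreover, $\sigma$ can be chosen to depend only on $t$, $k_t$ and the belief
$p_t$, the law of $k_t$ given $I_t$.
\end{theorem}

\begin{proof}
By the equality constraints and induction on $t$, the number $z_{I,a}(k)$ is
the probability that $(I_t,k_t,a_t)=(I,k,a)$. Given $\tau$, define $y$ by
\eqref{eq:avg}. Then \eqref{eq:same} yields
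\[
\gamma_n(p,\sigma,\tau)=\sum_{I,a}z_{I,a}^TR_ay_I\ge\sum_I\lambda_I=v_n(p).
\]

For the last claim, fix one optimal solution for each horizon and initial law,
and start from the one for $(n,p)$. Suppose that $n\ge2$ and that the first
action $a$ has probability $m>0$. Then $Q_a^Tz_{\emptyset,a}=mp_2$, where $p_2$
is the belief after $a$. The variables whose word $I$ begins with $a$, divided
by $m$, are subject only to the constraints \eqref{eq:D} for $(n-1,p_2)$.
Replacing them by $m$ times the solution fixed for $(n-1,p_2)$ therefore
preserves optimality. Repeat this at the later stages. At each history of
positive probability, $\sigma$ can then be taken to be the first move of the
solution fixed for $(n+1-t,p_t)$.
\end{proof}

The dual of \eqref{eq:LPw} is \eqref{eq:D} with $p\in\Delta(K)$ as a further
variable and with $p^T\alpha$ added to the objective. Hence
$w_n(\alpha)=\max_p\{v_n(p)+p^T\alpha\}$, and player~1 can guarantee this
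amount in $G_n(\alpha)$. This conjugacy formula, a starting point in
\cite{LLS}, thus comes last here.

\section{Case study: an intrusion detection game}
\label{sec:case}

Equation \eqref{eq:bellman} lets us solve by hand the example that \cite{LLS},
following \cite{AB}, treats numerically. A system is non-vulnerable ($nv$) or
vulnerable ($v$). Its administrator, player~1, performs high level ($hl$) or
low level ($ll$) maintenance. Player~2 attacks or waits. With states and
actions in this order,
\[
R_{hl}=\begin{pmatrix}3&-10\\3&-11\end{pmatrix},\quad
R_{ll}=\begin{pmatrix}-1&0\\-2&0\end{pmatrix},\quad
Q_{hl}=\begin{pmatrix}0.9&0.1\\0.8&0.2\end{pmatrix},\quad
Q_{ll}=\begin{pmatrix}0.1&0.9\\0.2&0.8\end{pmatrix}.
\]
(The table in \cite{LLS} has the rows $Q_{hl}(v,:)$ and $Q_{ll}(nv,:)$
interchanged. We use the version that matches the numerical results reported
there.)

Put $d_0=0$, $\xi_n=(11-0.6\,d_{n-1})/16$ and $d_n=\xi_n-0.1\,d_{n-1}$. By
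induction, $0\le d_n\le11/16$. Let player~2 attack with probability $\xi_n$
when $n$ stages remain, and let $U_n$ be the guarantee vector of this $n$-stage
strategy. We claim that
\[
U_n(v)=U_{n-1}(v)-2\xi_n+0.2\,d_{n-1},\qquad U_n(nv)=U_n(v)+d_n .
\]
Indeed, assume that $U_{n-1}(nv)=U_{n-1}(v)+d_{n-1}$. In \eqref{eq:bellman} the
two actions then tie in state $v$, while in state $nv$ the action $ll$ is
better by $0.375-0.275\,d_{n-1}>0$. Evaluating $ll$ in both states proves the
claim.

This is a security strategy for every horizon, provided that $p(v)\ge0.1$. To
see this, note that the belief $q=p_t(v)$ is then always at least $0.1$. Let
player~1 choose $ll$ in state $nv$, and $hl$ with probability $(1+q)/(16q)\le1$
in state $v$. He uses only maximizing actions, so he earns $p^TU_N$ against the
strategy above. Given $I_t$, attacking and waiting have the same expected cost,
so by \eqref{eq:same} he earns this amount against every $\tau$. Hence
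$v_N(p)=p^TU_N$.

For $N=3$ and $p=(0.5,0.5)$, the first regret is
$-U_3\approx(3.16690,\,3.77287)$ and the value is about $-3.46989$. Both agree
with \cite{LLS} to within $10^{-4}$.

\section{Conclusion and future work}

In finite games with public actions and an informed controller, regret based
security strategies and their LPs follow from one averaging step and the
Bellman equation of the informed player's best reply. The averaging relies on
the transitions being unaffected by player~2, and we make no claim for games in
which she influences the state. The LPs grow exponentially with the horizon
when $|A|\ge2$. The example suggests looking for classes of games in which a
small number of regret vectors per stage is enough.

\end{document}
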